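\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Last-Iterate $O(1/k)$ Convergence without the Strong-Convexity Parameter: The Sharp Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a $\mu$-strongly convex, possibly nonsmooth problem whose stochastic subgradients have second moment at most $G^2$, the momentum method NAG-GS has expected gap $O(G^2/(\mu k))$ at its $k$th query point, for every $k$. Its update requires $\mu$. We determine what it costs to remove this requirement. On a convex set of diameter $D$, we construct a randomized method that uses neither $\mu$, nor $G$, nor a horizon, and whose $k$th query point has expected gap
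\[
O\Bigl(\frac{G^2}{\mu k}\,\Phi\Bigl(\min\Bigl\{k,\frac{G}{\mu D}\Bigr\}\Bigr)\Bigr),
\qquad \Phi(s)\sim\frac{\log\log s}{\log\log\log s}.
\]
In particular, the rate is $O(1/k)$ on every fixed problem. A matching lower bound shows that no method can improve the factor $\Phi$ by more than a constant. It holds for quadratics in dimension one, and in polylogarithmic dimension it holds even when $G$ is known.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most guarantees for stochastic subgradient methods concern a separate output point, such as an average formed at the end of the run. A stronger requirement is that the points sent to the oracle are themselves accurate, at every time. This is the relevant notion when each query is a decision that is actually used.

Leplat, Merkulov, Katrutsa, Bershatsky, Tsymboi and Oseledets~\cite[Theorem~4.2]{naggs} prove such a guarantee for the NAG-GS iteration
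\begin{equation}
\label{eq:naggs}
x_{k+1}=\frac{x_k+\alpha_kv_k}{1+\alpha_k},
\qquad
v_{k+1}=\frac{\gamma_kv_k+\alpha_k\mu x_{k+1}-\alpha_kg_{k+1}}{\gamma_k+\alpha_k\mu},
\end{equation}
where $g_{k+1}$ is an unbiased subgradient at $x_{k+1}$ with second moment at most $G^2$. For $\alpha_k=2/(k+2)$ and $\gamma_{k+1}=(\gamma_k+\alpha_k\mu)/(1+\alpha_k)$, they obtain
\begin{equation}
\label{eq:source}
\E[f(x_k)-f(x^*)]\le\frac{6\mathcal E_0}{(k+2)(k+3)}+\frac{3kG^2}{\min\{\gamma_0,\mu\}(k+2)(k+3)},
\end{equation}
with $\mathcal E_0=f(x_0)-f(x^*)+\frac{\gamma_0}{2}\|x_0-x^*\|^2$. The method does not need $G$. It does need the strong-convexity parameter $\mu$, which is often unavailable.

This leaves two questions. Can the $O(1/k)$ rate at every query point be kept when $\mu$ is unknown? Can the coefficient $G^2/\mu$ be kept as well? We answer the first positively and the second negatively, and we find the order of the unavoidable loss.

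\subsection{Related work}

\paragraph{Last iterates with known $\mu$.}
The order $G^2/(\mu k)$ is optimal for an output point~\cite{hk}. For the last iterate of plain stochastic gradient descent with predetermined steps, the best anytime rate is $(\log k)/k$~\cite{sgd}. Quasi-monotone methods~\cite{ns,wrj} query at a running average, and the bound \eqref{eq:source}, which builds on an estimate of Luo and Chen~\cite{lc}, belongs to this line.

\paragraph{Adaptation to $\mu$.}
Juditsky and Nesterov~\cite[Theorem~6]{jn} lose a factor $\log k$ in expectation, given $G$ and the diameter. Carmon and Hinder~\cite{ch22} lose factors doubly logarithmic in $k$, with high probability, for almost surely bounded subgradients. Both results concern an output point. With an exact oracle, optimal parameter-free rates are obtained in~\cite{jtz}. For stochastic query points, the closest result we know is Cutkosky's anytime online-to-batch conversion~\cite{cut}, which adapts to $\mu$ for bounded subgradients and loses a polylogarithmic factor in $k$. Universal online methods~\cite{metagrad,maler} have logarithmic total regret without knowing $\mu$, but total regret does not control individual queries.

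\paragraph{Lower bounds for adaptation.}
Carmon and Hinder~\cite{ch24} show that an unknown distance to the solution has a price in convex problems. Our lower bound uses two of their ideas: the method must identify one of many geometric scales, and parameters can be hidden in rare oracle answers. The additional step here is to charge the information gained from a query to the objective gap at that query.

\subsection{Contributions}

\begin{enumerate}[label=\arabic*.]
\item We remove the knowledge of $\mu$ from the last-iterate guarantee \eqref{eq:source}. The rate remains $O(1/k)$, only second moments are assumed, and $G$ is still not needed. The coefficient grows by the factor $\Phi(\min\{k,G/(\mu D)\})$ (Theorem~\ref{thm:upper}).
\item We prove that this factor is optimal among all randomized first-order methods, in both of its arguments (Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}).
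\item The main tool is a regret bound for noise of unknown finite variance. Its adaptation factor multiplies the distances of the queries from a center, but not the distance of the comparator (Lemma~\ref{lem:explore}).
\end{enumerate}

Section~\ref{sec:method} defines the method, Section~\ref{sec:upper} gives its rate, and Section~\ref{sec:lower} gives the lower bound. Complete proofs are in the appendices.

\section{Formulation of the method}
\label{sec:method}

\subsection{Stochastic oracle}

Let $X\subset\R^d$ be compact and convex, with diameter $D>0$ and Euclidean projection $\Pi_X$. Let $f:X\to\R$ be convex with minimizer $x^*$. Of strong convexity we use only the consequence
\begin{equation}
\label{eq:growth}
\Delta(x):=f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2,\qquad x\in X.
\end{equation}
A query at $x\in X$ returns a vector $g$ whose law, given the past, depends only on $x$, and
\begin{equation}
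\label{eq:oracle}
\E g\in\partial f(x),\qquad \E\|g\|^2\le G^2.
\end{equation}
Subgradients are taken relative to $X$. The method knows $X$ and $D$, and it receives no function values.

Since $\Delta(x)\le G\|x-x^*\|$, these assumptions imply
\begin{equation}
\label{eq:diam}
D\le 4G/\mu,\qquad \Delta\le2G^2/\mu\quad\text{on }X.
\end{equation}
Thus a set on which \eqref{eq:growth} and \eqref{eq:oracle} hold is necessarily bounded. We write
\[
\chi=\frac{G}{\mu D},\qquad
\Phi(s)=\frac{\log\log(s+s_0)}{\log\log\log(s+s_0)},\qquad s_0=e^{e^e},\qquad \delta=\frac1{32}.
\]
The letter $C$ denotes an absolute constant that may change from line to line. Balls $B(x,R)$ are closed, and $0/0=0$.

The method is built from \emph{attempts}. An attempt has a center $c\in X$, a length $n$ and a depth $m$, with $1\le m\le n$. We always put
\[
\Lambda=2^m,\qquad M=2^\Lambda.
\]
An attempt first explores in order to find a radius, and then runs NAG-GS on balls that shrink from this radius.

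\subsection{Exploration}

Algorithm~\ref{alg:explore} queries between the center $c$ and a point $c+z_t$ that moves at the scale of the whole domain. The weights $p_\eta$ favor staying at $c$, and the weight $q$ favors moving. A level $H$ serves as a guess for $G$. For $H>0$, the associated learning rates are
\[
\eta_0=\frac1{2HD\sqrt n},\qquad
\mathcal G(H)=\Bigl\{\frac{2^{-i}}{HD}:\ i=1,\dots,3M\Bigr\}.
\]
Sums over $\eta$ run over the current grid $\mathcal G(H)$, and $\mathcal G(0)$ is empty.

\begin{algorithm}[t]
\caption{Exploration with center $c$, length $n$ and depth $m$}
\label{alg:explore}
\begin{algorithmic}[1]
\STATE $z_1=0$, $Y_0=\Lambda D^2$, $\Gamma_0=0$, $H=0$, $q=0$.
\FOR{$t=1,\dots,n$}
\STATE $\theta_t=\eta_0q/(\eta_0q+\sum_\eta\eta p_\eta)$ if $H>0$, and $\theta_t=0$ otherwise.
\STATE $x_t=\Pi_X(c+\theta_tz_t)$, \ $a_t=\|x_t-c\|$, \ $Y_t=Y_{t-1}+a_t^2$.
\STATE Let $\nu_t$ be the unit vector along $c+\theta_tz_t-x_t$, or $0$ if this vector vanishes.
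\STATE Query $g_t$ at $x_t$ and set $h_t=\frac12(g_t+\|g_t\|\nu_t)$.
\STATE $r_t=\ip{h_t}{x_t-c}$, \ $r_t'=(\theta_t-1)\ip{h_t}{z_t}$.
\STATE $z_{t+1}=\Pi_{B(0,D)}\bigl(z_t-Dh_t/(\sum_{i\le t}\|h_i\|^2)^{1/2}\bigr)$.
\IF{$H>0$}
\STATE $p_\eta\leftarrow p_\eta\exp(\eta r_t-\eta^2r_t^2-2\eta^2H^2a_t^2)$ for each $\eta$.
\STATE $q\leftarrow q\exp(\eta_0r_t'-\eta_0^2(r_t')^2-2\eta_0^2H^2D^2)$.
\ENDIF
\STATE $\Gamma_t^2=\Gamma_{t-1}^2+\bigl(\frac1n+\frac{a_t^2}{MY_t}\bigr)\|g_t\|^2$.
\IF{$\Gamma_t>H$ or $q+\sum_\eta p_\eta>24$}
\STATE Replace $H$ by the least number $2^i$, $i\in\mathbb Z$, that is at least $\max\{2H,\Gamma_t\}$.
\STATE $q\leftarrow1$. On the new grid, $p_\eta\leftarrow\frac1{3M}+\frac{p_\eta}{31}$, where a missing old weight counts as $0$.
\ENDIF
\STATE If $Y_t>4^MD^2$, stop: the attempt \emph{fails}.
\ENDFOR
\STATE Return $\bar x=\frac1n\sum_{t\le n}x_t$ and $R=\sqrt{\Lambda Y_n/n}$.
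\end{algorithmic}
\end{algorithm}

\subsection{Refinement by NAG-GS}

If the exploration does not fail, set $y_0=\bar x$ and $n'=\lceil n/m\rceil$. For $i=1,\dots,m$, let
\[
R_i=2^{2-i}R,\qquad X_i=X\cap B(y_{i-1},R_i).
\]
Stage $i$ starts from $x_0=v_0=y_{i-1}$ and performs $n'$ steps of
\begin{equation}
\label{eq:inner}
x_t=\frac{(t-1)x_{t-1}+v_{t-1}}{t},\qquad
v_t=\Pi_{X_i}\Bigl(v_{t-1}-\frac{R_i\,g_t}{(\sum_{l\le t}\|g_l\|^2)^{1/2}}\Bigr),
\end{equation}
where $g_t$ is queried at $x_t$ and $t$ is local to the stage. Its last iterate is $y_i$. The attempt returns $c^+=y_m$. Including the exploration, it makes at most $3n$ queries.

\subsection{Random timing}
\label{subsec:timing}

Draw one uniform variable $U\in[0,1]$, and put $\rho_m=\lceil6m2^{\delta m}\rceil$. At time $T_0=1$, query an arbitrary $c_0\in X$. Round $j=0,1,\dots$ covers the times $T_j<k\le T_{j+1}$ and proceeds as follows.
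\begin{itemize}
\item Make attempts with center $c_j$, length $T_j$ and depths $m=1,2,\dots$, until one does not fail. Call its depth $m_j$ and its result $c_{j+1}$. Set $T_{j+1}=\rho_{m_j}T_j$.
\item The $i$th query of the attempt of depth $m$ is made at time $t_{j,m}+i$, where
\[
t_{j,m}=\lfloor3mT_j2^{\delta Um}\rfloor.
\]
\item At all other times of the round, query $c_j$ and ignore the answer.
\end{itemize}
The schedule is consistent, since $t_{j,m}+3T_j\le\min\{t_{j,m+1},\rho_mT_j\}$. Also $Y_t\le(n+\Lambda)D^2$, so failure requires $n+\Lambda>4^M$. Hence every round ends, and every depth that is used satisfies $m\le T_j$.

\subsection{Relation to existing methods}

The update \eqref{eq:inner} is a projected form of \eqref{eq:naggs}, with the parameter $\mu$ set to zero and the damping chosen by the AdaGrad rule~\cite{adagrad}. Its analysis is that of~\cite{ns,cut}. Halving the radius over stages of equal length comes from~\cite{jn}.

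In Algorithm~\ref{alg:explore}, the separation of direction and scale and the corrected vector $h_t$ follow Cutkosky and Orabona~\cite{co}. The weights are those of Squint and MetaGrad~\cite{squint,metagrad}, with an additional predictable variance penalty in the spirit of Catoni~\cite{catoni}. Treating a safe action and a risky action asymmetrically goes back to~\cite{ekmw,snl}, and the reset is a fixed-share step~\cite{hw}. What we add is the control of these weights under an unknown second moment, their use to produce a radius, and the scheduling of the attempts.

\subsection{Scope of the analysis}

Our model differs from that of~\cite{naggs} in two ways. That paper works on $\R^d$ and imposes the moment bound along its own iterates, whereas we impose it on a known set. It also lets the law of the noise depend on the past. We exclude this, because the oracle must not react to the timing. Independent minibatch sampling is covered.

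The known-$\mu$ benchmark remains valid in our model. Projecting $v_{k+1}$ onto $X$ can only decrease $\|v_{k+1}-x^*\|$, so the proof of \eqref{eq:source} is unchanged. With $\gamma_0=\mu$ and \eqref{eq:diam}, it gives $\E\Delta(x_k)\le4G^2/(\mu k)$. Table~\ref{tab:scope} compares the guarantees.

\begin{table}[ht]
\centering\small
\caption{Factor multiplying $G^2/(\mu k)$, up to constants.}
\label{tab:scope}
\begin{tabular}{lllll}
\toprule
Result & Uses $\mu$ & Subgradients & Point & Factor\\
\midrule
\cite{naggs} & yes & second moment & every query & $1$\\
\cite{jn} & no & second moment & output & $\log k$\\
\cite{ch22} (high probability) & no & bounded & output & $\mathrm{poly}(\log\log k)$\\
\cite{cut} & no & bounded & every query & $\mathrm{poly}(\log k)$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & no & second moment & every query & $\Phi(\min\{k,\chi\})$, optimal\\
\bottomrule
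\end{tabular}
\end{table}

\section{Stochastic \texorpdfstring{$O(1/k)$}{O(1/k)} convergence with unknown parameters}
\label{sec:upper}

\subsection{Estimates for one attempt}

Let $\tau\le n$ be the last step of Algorithm~\ref{alg:explore}, and let $H_*$ be the level after that step. Put $Y=Y_\tau$ and $Q=\sum_{t\le\tau}a_t^2\|g_t\|^2$.

\begin{lemma}[Exploration bound]
\label{lem:explore}
We have $\E H_*^2\le43G^2$. On every sample path and for every $u\in X$,
\begin{equation}
\label{eq:explore}
\sum_{t\le\tau}\ip{g_t}{x_t-u}\le C\sqrt\Lambda\,\bigl(\sqrt Q+H_*\sqrt Y\bigr)+CH_*\sqrt n\,\|u-c\|.
\end{equation}
\end{lemma}

Appendix~\ref{app:explore} proves the lemma. Its important feature is that $\Lambda$ is absent from the last term. Either $B(c,R)$ contains $x^*$, and the refinement starts from a valid radius, or $\Lambda Y<n\|c-x^*\|^2$, and the factor $\Lambda$ disappears from the first term as well. This alternative leads to the next result, proved in Appendix~\ref{app:attempt}.

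\begin{proposition}[Cost and accuracy of an attempt]
\label{prop:attempt}
Consider an attempt with center $c$, length $n$ and depth $m\le n$. Let $b=1+\mu n\Delta(c)/G^2$.
\begin{enumerate}[label=(\roman*)]
\item The expected sum of the gaps at all its query points is at most $C(\Lambda+b)G^2/\mu$.
\item It fails with probability at most $C(\Lambda+b)\chi^24^{-M}$.
\item Its result satisfies
\[
\E\Bigl[\Bigl(1+\frac{\mu n\Delta(c^+)}{G^2}\Bigr)^{1+\delta}\one\{\text{no failure}\}\Bigr]\le C\Lambda^{3\delta}b^{(1+\delta)/2}.
\]
\end{enumerate}
\end{proposition}

\subsection{Rate at every query point}

\begin{theorem}[Last-iterate rate without $\mu$]
\label{thm:upper}
Assume \eqref{eq:growth} and \eqref{eq:oracle}. Let $x_k$ be the $k$th query point of the method of Section~\ref{subsec:timing}, counting all oracle calls. Then, for every $k\ge1$,
\[
\E[f(x_k)-f(x^*)]\le C\,\frac{G^2}{\mu k}\,\Phi\Bigl(\min\Bigl\{k,\frac G{\mu D}\Bigr\}\Bigr).
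\]
The expectation is over the oracle and $U$.
\end{theorem}

\paragraph{Where the factor comes from.}
By part (ii) of Proposition~\ref{prop:attempt}, attempts rarely fail once $\Lambda$ has order $\log\log\chi$. By part (i), such an attempt has total cost about $\Lambda G^2/\mu$. By part (iii), its result is much more accurate than this cost suggests. The method can therefore afford to wait while time grows by a small power of $\Lambda$. The variable $U$ spreads the cost over the corresponding $\Theta(\log\Lambda)$ dyadic time scales, which leaves $\Lambda/\log\Lambda$. The proof is in Appendix~\ref{app:upper}.

\section{A matching lower bound}
\label{sec:lower}

In this section, a method is any measurable rule that chooses each query from a random seed and the earlier answers.

\begin{theorem}[The factor $\Phi$ is necessary]
\label{thm:lower}
There are absolute constants $c_0,K_0>0$ with the following property. Let $X$ be the unit ball of $\R^d$, $d\ge1$, and let $K\ge K_0$. Suppose that a method satisfies
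\begin{equation}
\label{eq:price}
\E\Delta(x_k)\le P\,\frac{G^2}{\mu k},\qquad 1\le k\le K,
\end{equation}
for all $\mu,G>0$ with $\chi\le K$, all $\mu$-strongly convex quadratics, and all oracles satisfying \eqref{eq:oracle}. Then $P\ge c_0\Phi(K)$.

If $d\ge\log^2K$, the conclusion holds even when \eqref{eq:price} is required only for the single value $G^2=50$.
\end{theorem}

In the hard instances, the method must choose among about $\log K$ scales, which takes about $\log\log K$ nats of information. With probability at least one half, it learns nothing before a time $n$, and it must finish by time $O(Pn)$. The guarantee \eqref{eq:price} limits the information in query $k$ to $O(P/k)$. Hence $P\log P$ is at least of order $\log\log K$. Appendix~\ref{app:lower} gives the details.

The two theorems together identify the price of not knowing $\mu$.

\begin{corollary}[Price of adaptation]
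\label{cor:price}
On the unit ball of any dimension, for $K,K'\ge K_0$,
\[
\inf_{\text{methods}}\ \sup_{\text{problems with }\chi\le K'}\ \max_{k\le K}\ \frac{\mu k\,\E\Delta(x_k)}{G^2}
=\Theta\bigl(\Phi(\min\{K,K'\})\bigr),
\]
with absolute constants. One method attains this order for all $K$ and $K'$.
\end{corollary}

\section{Discussion and conclusion}

The $O(1/k)$ last-iterate rate of NAG-GS can be obtained without the strong-convexity parameter. A uniform multiple of the coefficient $G^2/\mu$ cannot. The necessary loss has order $\Phi(\min\{k,\chi\})$, and in high dimension it persists when $G$ is known.

These are results on oracle complexity. The absolute constant in Theorem~\ref{thm:upper} is large, the method discards many answers, and we make no claim about its practical performance. Like \eqref{eq:source}, the guarantee holds in expectation at each fixed time. It does not bound all queries simultaneously along a sample path. Theorem~\ref{thm:lower} concerns query points and places no restriction on a separate output point. We do not know whether the same price can be attained when the law of the noise may depend on time or on the past.

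\appendix

\section{Proof of the exploration bound}
\label{app:explore}

\subsection{Preliminary estimates}

We use the standard AdaGrad bound. Let $S$ be a closed convex subset of a ball of radius $\varrho$, let $u_1\in S$, and let $u_{t+1}=\Pi_S(u_t-\varrho h_t/\sqrt{V_t})$ with $V_t=\sum_{i\le t}\|h_i\|^2$. Then
\begin{equation}
\label{eq:ada}
\sum_{i\le t}\ip{h_i}{u_i-u}\le\frac{(2\varrho)^2\sqrt{V_t}}{2\varrho}+\frac\varrho2\sum_{i\le t}\frac{\|h_i\|^2}{\sqrt{V_i}}\le3\varrho\sqrt{V_t},\qquad u\in S.
\end{equation}
It follows by expanding $\|u_{i+1}-u\|^2$ and summing by parts.

In Algorithm~\ref{alg:explore}, we have $\|h_t\|\le\|g_t\|$ and $\ip{h_t}{\nu_t}\ge0$. The projection property gives $\ip{\nu_t}{x_t-u}\ge0$ for $u\in X$. Hence
\begin{equation}
\label{eq:reduction}
\ip{g_t}{x_t-u}\le2\ip{h_t}{x_t-u},\quad
r_t\le\theta_t\ip{h_t}{z_t},\quad
|r_t|\le a_t\|g_t\|,\quad |r'_t|\le D\|g_t\|.
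\end{equation}
After step $t$, the level is at least $\Gamma_t$. By the definition of $\Gamma_t$,
\begin{equation}
\label{eq:gamma}
\sum_{i\le t}\|g_i\|^2\le n\Gamma_t^2,\qquad
\sum_{i\le t}a_i^2\|g_i\|^2\le MY\Gamma_t^2.
\end{equation}
Since $Y\le2\cdot4^MD^2$ and $Y_0\ge2D^2$, we have $\sum_{t\le\tau}a_t^2/Y_t\le\log(Y/Y_0)\le2M$. The coefficients in $\Gamma_\tau^2$ are therefore predictable with sum at most $3$, and $\E\Gamma_\tau^2\le3G^2$.

A \emph{phase} is a maximal interval of steps that begin with the same level. While $H=0$ we have $z_t=0$ and $r_t=r'_t=0$, so this phase can be omitted from the sums below. In any other phase, the total weight $\Psi=q+\sum_\eta p_\eta$ is at most $24$ at the beginning of each step. As $e^{x-x^2}\le e^{1/4}$, it is less than $31$ just before a reset. It is thus at most $3$ at the beginning of a phase.

\subsection{The final level}

For all real $x$,
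\[
e^{x-x^2}\le1+x+x^2.
\]
For $x\ge-1/2$, this follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$, the left side is below $e^{-3/4}$ and the right side is at least $3/4$. If a random variable $x$ has $\E x^2\le\beta\le1/4$, then $1+\E x\ge1/2$, and so
\[
\E e^{x-x^2-2\beta}\le e^{-2\beta}(1+\E x+\beta)\le e^{-2\beta}(1+2\beta)(1+\E x)\le1+\E x.
\]

Consider a phase with $H\ge G$. Conditionally on the past, this inequality applies to $x=\eta r_t$ with $\beta=\eta^2H^2a_t^2$, and to $x=\eta_0r'_t$ with $\beta=\eta_0^2H^2D^2$. By \eqref{eq:reduction} and the choice of $\theta_t$,
\[
\sum_\eta\eta p_\eta r_t+\eta_0qr'_t\le\ip{h_t}{z_t}\Bigl(\theta_t\sum_\eta\eta p_\eta-(1-\theta_t)\eta_0q\Bigr)=0.
\]
Thus $\Psi$, stopped just before the next reset, is a nonnegative supermartingale. By Ville's inequality, the conditional probability that it exceeds $24$ during the phase is at most $1/8$.

Let $\Sigma$ be the sum of the squares of all levels reached, including $H_*$. It is integrable because $H_*\le2^{n+1}\Gamma_\tau$. The positive levels are distinct powers of two, so those not exceeding $2\max\{G,\Gamma_\tau\}$ contribute at most $\frac{16}3(G^2+\Gamma_\tau^2)$. A reset with $\Gamma_t>H$ produces a level below $2\Gamma_t$. Each remaining level therefore equals $2H$ for a preceding phase in which $H\ge G$ and $\Psi$ exceeded $24$. Consequently
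\[
\E\Sigma\le\tfrac{64}3G^2+\tfrac48\,\E\Sigma,
\]
and $\E H_*^2\le\E\Sigma\le43G^2$.

\subsection{Comparison with the moving point}

From here on the argument is pathwise. If $H_*=0$, all answers vanish and there is nothing to prove.

Fix a phase with level $H>0$, and sum over all its steps except the last. No reset occurs at these steps, so $q\le24$ after them, and \eqref{eq:gamma} gives $\eta_0^2\sum(r'_t)^2\le1/4$. Therefore
\[
\sum r'_t\le\frac{\log24+1/4+1/2}{\eta_0}\le8HD\sqrt n.
\]
The last step contributes at most $H'D\sqrt n$, where $H'$ is the level after it. Summing the geometric series over the phases gives $\sum_{t\le\tau}r'_t\le19H_*D\sqrt n$.

Put $W=\sum_{t\le\tau}r_t$ and $h=\sum_{t\le\tau}h_t$. By \eqref{eq:reduction}, and by \eqref{eq:ada} applied to $(z_t)$,
\begin{equation}
\label{eq:moving}
W+D\|h\|\le\sum_{t\le\tau}r'_t+\Bigl(\sum_{t\le\tau}\ip{h_t}{z_t}+D\|h\|\Bigr)\le22H_*D\sqrt n.
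\end{equation}

\subsection{Comparison with the center}

For $l\ge0$, let $H_l=H_*M^{-l}$. Group $l$ consists of the steps that begin with a level in $(H_{l+1},H_l]$. It is an interval made of at most $\Lambda$ phases. The rates
\begin{equation}
\label{eq:common}
\eta=2^{-i}/(H_lD),\qquad i=1,\dots,2M,
\end{equation}
belong to the grid throughout the group, because $2M+\Lambda\le3M$.

Let $W_l$ and $Q_l$ be the sums of $r_t$ and $r_t^2$ over a nonempty group with its last step removed. Put $Z_l=Q_l+4H_l^2Y$. For a rate in \eqref{eq:common}, the weight $p_\eta$ is at least $1/(3M)$ when the group begins. Each reset divides it by at most $31$, and it is at most $24$ at the beginning of the last step. Taking logarithms,
\begin{equation}
\label{eq:group}
\eta W_l-\eta^2Z_l\le\log(3M)+\Lambda\log31\le5\Lambda.
\end{equation}
By \eqref{eq:gamma}, $Q_l\le MYH_l^2$. Since $M\ge4$,
\[
4\Lambda(H_lD)^2\le Z_l\le2MH_l^2Y\le16^M(H_lD)^2.
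\]
Some rate in \eqref{eq:common} therefore lies between $\frac12\sqrt{\Lambda/Z_l}$ and $\sqrt{\Lambda/Z_l}$. With this rate, \eqref{eq:group} gives $W_l\le11\sqrt{\Lambda Z_l}$. We have $Z_0\le Q+4H_*^2Y$, and $Z_l\le2M^{1-2l}H_*^2Y$ for $l\ge1$. Hence
\[
\sum_lW_l\le C\sqrt\Lambda\,(\sqrt Q+H_*\sqrt Y).
\]

It remains to add the removed steps. Step $\tau$, and a step that immediately precedes group $0$, each contribute at most $\sqrt Q$. Every other removed step immediately precedes some group $l\ge1$, a different one for each step. By \eqref{eq:gamma} it contributes at most $H_l\sqrt{MY}$, and these terms sum to at most $H_*\sqrt Y$. We conclude that
\begin{equation}
\label{eq:center}
W\le C\sqrt\Lambda\,(\sqrt Q+H_*\sqrt Y).
\end{equation}

Finally, let $u\in X$ and $\lambda=\|u-c\|/D\in[0,1]$. By \eqref{eq:reduction},
\[
\frac12\sum_{t\le\tau}\ip{g_t}{x_t-u}\le W-\ip{h}{u-c}\le(1-\lambda)W+\lambda(W+D\|h\|).
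\]
Now \eqref{eq:moving} and \eqref{eq:center} give \eqref{eq:explore}. \qed

\section{Proof of the estimates for one attempt}
\label{app:attempt}

In this appendix and the next, we measure gradients in units of $G$ and lengths in units of $G/\mu$. Then $G=\mu=1$ and $D=1/\chi\le4$. The inequalities of Lemma~\ref{lem:explore} are homogeneous, so they hold in these units. Let $\ell=\|c-x^*\|$, so that $n\ell^2\le2b$. Write $s_t$ for the conditional mean of $g_t$, and $\xi_t=g_t-s_t$.

\subsection{The exploration}

Let $S=\E\sum_{t\le\tau}\Delta(x_t)$. The event $\{t\le\tau\}$ and the quantities $x_t,a_t,Y_t$ are determined before $g_t$ is drawn. In particular, $\E Q\le\E Y$. Convexity, Lemma~\ref{lem:explore} with $u=x^*$, and the Cauchy--Schwarz inequality give
\[
S\le C\sqrt{\Lambda\,\E Y}+C\sqrt b.
\]
By \eqref{eq:growth}, $a_t^2\le2\ell^2+4\Delta(x_t)$, so $\E Y\le16\Lambda+4b+4S$. Both $S$ and $\E Y$ are finite. Solving the two inequalities yields
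\begin{equation}
\label{eq:EY}
S+\E Y\le C(\Lambda+b).
\end{equation}
Markov's inequality proves (ii). From now on, quantities that are defined only in the absence of failure are set to zero on failure. By \eqref{eq:EY},
\begin{equation}
\label{eq:ER}
n\,\E R^2\le C\Lambda(\Lambda+b).
\end{equation}

Let $A$ be the event that the attempt does not fail and $R<\ell$. The indicators $I_t=\one\{t\le\tau,\ Y_t\le n\ell^2/\Lambda\}$ are predictable and satisfy $\sum_tI_ta_t^2\le n\ell^2/\Lambda$. On $A$, they equal $1$ for all $t\le n$. By convexity and \eqref{eq:explore},
\[
n\Delta(\bar x)\one_A\le C\Bigl(\Lambda\sum_tI_ta_t^2\|g_t\|^2\Bigr)^{1/2}+CH_*\sqrt n\,\ell+\Bigl|\sum_tI_t\ip{\xi_t}{x_t-x^*}\Bigr|.
\]
Each term on the right has second moment at most $Cn\ell^2$. For the last term, use the orthogonality of martingale differences and $\|x_t-x^*\|^2\le2a_t^2+2\ell^2$. Thus
\begin{equation}
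\label{eq:smallR}
\E[(n\Delta(\bar x))^2\one_A]\le Cb.
\end{equation}

\subsection{The refinement}

In stage $i$, let $u_i=x^*$ if $x^*\in X_i$, and $u_i=y_{i-1}$ otherwise. In both cases $u_i\in X_i$ and $f(u_i)\le f(y_{i-1})$. By convexity and \eqref{eq:inner},
\[
tf(x_t)-(t-1)f(x_{t-1})-f(u_i)\le\ip{s_t}{(t-1)(x_t-x_{t-1})+x_t-u_i}=\ip{s_t}{v_{t-1}-u_i}.
\]
Sum this inequality and write $s_t=g_t-\xi_t$. The part containing $g_t$ is bounded by \eqref{eq:ada}. The martingale part has conditional $L^2$ norm at most $2R_i\sqrt t$. Conditionally on the history before the stage, we obtain
\begin{equation}
\label{eq:stage}
\E\bigl[(f(x_t)-f(u_i))_+^2\bigr]\le25R_i^2/t.
\end{equation}
Let $N=\max_{i\le m}(f(y_i)-f(u_i))_+/R_i$. Bounding the maximum of the squares by their sum gives
\begin{equation}
\label{eq:N}
\E[nN^2\mid\text{exploration}]\le25m^2.
\end{equation}

We claim that, for $1\le i\le m$,
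\begin{equation}
\label{eq:sweep}
\Delta(y_i)\le16N\min\{N,R\}+NR_i+4N\ell+\Delta(\bar x)\one_A.
\end{equation}
Stage $l$ increases the objective by at most $NR_l$. On $A$, the claim follows from $\sum_lR_l\le4R\le4\ell$. Outside $A$, we have $\ell\le R$ and $\|\bar x-c\|\le\sqrt{Y/n}\le R$, so $x^*\in X_1$. Let $l\le i$ be the last index with $x^*\in X_l$. Then $\Delta(y_l)\le NR_l$, which proves the claim if $l=i$. If $l<i$, then $\|y_l-x^*\|>R_l/2$, and \eqref{eq:growth} gives $R_l^2/8\le NR_l$. Hence $R_l\le\min\{8N,2R\}$, and $\Delta(y_i)\le2NR_l$ proves the claim.

\paragraph{Proof of (i).}
By \eqref{eq:stage}, the expected sum of the gaps in stage $i$ is at most $\E[n'\Delta(y_{i-1})+10R_i\sqrt{n'}]$. We have $n'\le\min\{n,2n/m\}$, and $n'\E\Delta(y_0)\le S$ by convexity. Sum over $i$ and apply \eqref{eq:smallR}, \eqref{eq:N} and \eqref{eq:sweep}. The refinement costs at most
\[
S+C\bigl(m^2+m\sqrt b+\sqrt n\,\E R\bigr).
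\]
This is at most $C(\Lambda+b)$ by \eqref{eq:EY}, \eqref{eq:ER} and $m^2\le C\Lambda$. Adding the exploration cost $S$ proves (i).

\paragraph{Proof of (iii).}
Use \eqref{eq:sweep} with $i=m$, where $R_m=4R/\Lambda$. For the first term,
\[
(nN\min\{N,R\})^{1+\delta}\le nN^2\,(nR^2)^\delta.
\]
By \eqref{eq:N}, \eqref{eq:ER} and Jensen's inequality, the right side has expectation at most $Cm^2\Lambda^{2\delta}b^\delta$. Each of the other three terms, multiplied by $n$, has second moment at most $Cm^2b$. Its moment of order $1+\delta$ is therefore at most $Cm^2b^{(1+\delta)/2}$. Since $b\ge1$ and $m^2\le C\Lambda^\delta$, part (iii) follows. \qed

\section{Proof of the rate at every query point}
\label{app:upper}

We keep the units $G=\mu=1$. The case $k=1$ follows from \eqref{eq:diam}, so fix $k\ge2$.

The attempts use only the answers to their own queries, and the law of an answer depends only on the query. Hence the whole sequence of attempts, including all $T_j,c_j,m_j$, is independent of $U$. Let $\E_j$ and $\PP_j$ denote conditioning on the attempts of the rounds before $j$. Put $b_j=1+T_j\Delta(c_j)$. We will use that $\rho_m$ is nondecreasing and $2\le\rho_m\le C2^{2\delta m}$.

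\subsection{The depth of a round}

Let $m_*$ be the least depth whose value of $M$ satisfies $2^M\ge\min\{k,\chi\}^2$. Minimality gives $2^{m_*}\le C\log\log(\min\{k,\chi\}+s_0)$, and so
\begin{equation}
\label{eq:mstar}
2^{m_*}/m_*\le C\,\Phi(\min\{k,\chi\}).
\end{equation}
Suppose that $T_j<k$, and consider an attempt of depth at least $m_*$ in round $j$. If $k\le\chi$, it cannot fail, because $T_j+\Lambda\le2^M+M\le4^M$. If $k>\chi$, Proposition~\ref{prop:attempt}(ii) bounds its conditional failure probability by $Cb_j\Lambda2^{-M}$.

A probability is at most its $\delta$th power, and $\Lambda2^{-M}$ decreases faster than any exponential in the depth. Applying this to the attempt of depth $m-1$ gives
\begin{equation}
\label{eq:tail}
\PP_j(m_j\ge m)\le Cb_j^\delta4^{-m},\qquad m>m_*.
\end{equation}
Consequently, on $\{T_j<k\}$,
\begin{equation}
\label{eq:depth}
\sum_{m\ge1}2^{am}\,\PP_j(m_j\ge m)\le C2^{am_*}b_j^\delta,\qquad\delta\le a\le1.
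\end{equation}

\subsection{The centers}

Since $b_{j+1}\le\rho_{m_j}(1+T_j\Delta(c_{j+1}))$, we have
\[
T_{j+1}b_{j+1}^{1+\delta}\le T_j\rho_{m_j}^3\bigl(1+T_j\Delta(c_{j+1})\bigr)^{1+\delta}.
\]
The event $\{m_j\ge m\}$ is determined before the attempt of depth $m$ begins. On $\{T_j<k\}$, Proposition~\ref{prop:attempt}(iii) and \eqref{eq:depth} with $a=9\delta$ therefore give
\[
\E_j\bigl[T_{j+1}b_{j+1}^{1+\delta}\bigr]\le CT_j2^{9\delta m_*}b_j^{(1+\delta)/2+\delta}
\le T_j\Bigl(\tfrac12b_j^{1+\delta}+C2^{27\delta m_*}\Bigr).
\]
The last step uses $(1+\delta)/2+\delta\le\frac23(1+\delta)$ and Young's inequality. Define
\[
F=\frac1k\,\E\sum_{j:\,T_j<k}T_jb_j^{1+\delta},
\]
which is finite by \eqref{eq:diam}. Sum the preceding estimate over the rounds with $T_j<k$. Since $b_0\le3$ and $\sum_{j:\,T_j<k}T_j\le2k$, we get $F\le F/2+C2^{27\delta m_*}$. Thus
\begin{equation}
\label{eq:F}
F\le C2^{27\delta m_*}.
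\end{equation}

\subsection{The query at time \texorpdfstring{$k$}{k}}

The query at time $k$ is either an ignored query at a center or a query of an attempt. On $\{T_j<k\le T_{j+1}\}$, we have $\Delta(c_j)\le b_j/T_j\le T_jb_j\rho_{m_j}^2/k^2$. By \eqref{eq:depth} with $a=4\delta$, ignored queries contribute at most $C2^{4\delta m_*}F/k$ to $\E\Delta(x_k)$.

The attempt of depth $m$ in round $j$ can contain time $k$ only on the event
\[
A_{j,m}=\{T_j<k\le\rho_mT_j,\ m_j\ge m\},
\]
which is determined before that attempt. If its $i$th query occurs at time $k$, then $t_{j,m}=k-i\ge k/2$, because $i\le3T_j\le t_{j,m}$. For given $T_j$ and any integer $t\ge k/2$, the probability over $U$ that $t_{j,m}=t$ is at most
\[
\frac{\log(1+1/t)}{\delta m\log2}\le\frac C{mk}.
\]
By independence and Proposition~\ref{prop:attempt}(i), the attempts contribute at most
\begin{equation}
\label{eq:active}
\frac Ck\sum_{j,m}\frac1m\,\E\bigl[(2^m+b_j)\one_{A_{j,m}}\bigr].
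\end{equation}

On $A_{j,m}$ we have $T_j<k\le T_{j+1}$, so these events are disjoint in $j$ for each fixed $m$. The terms containing $2^m$ with $m\le m_*$ therefore add at most $\sum_{m\le m_*}2^m/m\le C2^{m_*}/m_*$ to the sum in \eqref{eq:active}. For all other terms, use
\[
\one_{A_{j,m}}\le\frac{\rho_mT_j}{k}\,\one\{T_j<k,\ m_j\ge m\}.
\]
By \eqref{eq:tail}, the terms containing $2^m$ with $m>m_*$ add at most $CF$. By \eqref{eq:depth}, the terms containing $b_j$ add at most $C2^{2\delta m_*}F$. Together with \eqref{eq:F}, these bounds give
\[
k\,\E\Delta(x_k)\le C\Bigl(\frac{2^{m_*}}{m_*}+2^{31\delta m_*}\Bigr)\le C\,\frac{2^{m_*}}{m_*},
\]
since $31\delta<1$. The theorem follows from \eqref{eq:mstar}. \qed

\section{Proof of the lower bound}
\label{app:lower}

Throughout, $K$ is larger than an absolute constant. We may assume $1\le P\le\log\log K$. Put $n=\lfloor\sqrt K\rfloor$. Take $\sigma=n^{-1/4}$ for the first assertion and $\sigma=n^{-1/2}$ for the second. In both cases $n\sigma^2\ge1$ and $dn\sigma^2\ge\log^2K$.

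\subsection{The instances}

Let $f_0(x)=\|x\|^2/2$, with the exact oracle $g=x$. This problem is admissible with $\mu=1$ and $G^2=50$, so $\E_0\|x_t\|^2\le100P/t$. There is thus a coordinate vector $e$ such that $\zeta_t=\ip{x_t}{e}$ satisfies
\begin{equation}
\label{eq:coordinate}
\sum_{t\le n}\E_0\zeta_t^2\le100P(1+\log n)/d.
\end{equation}

Write $\zeta=\ip xe$ and $J=\lfloor\frac14\log_2n\rfloor$. For $1\le j\le J$, let $\mu_j=2^j\sigma\le1$ and
\[
f_j(x)=\frac{\mu_j}2(\zeta-2^{-j})^2+\frac12\|x-\zeta e\|^2,\qquad \varphi_j(\zeta)=\mu_j\zeta-\sigma.
\]
This quadratic is $\mu_j$-strongly convex, its minimizer $2^{-j}e$ lies in $X$, and its gradient is $x+(\varphi_j(\zeta)-\zeta)e$. Its oracle tosses a coin with probability of heads
\[
\pi(x)=\frac{\sigma^2+\zeta^2}{8n\sigma^2}\le\frac14.
\]
On tails it returns $x$. On heads it draws a standard normal variable $Z$ and returns
\begin{equation}
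\label{eq:heads}
x+\frac{\varphi_j(\zeta)-\zeta+\sigma\sqrt{8n\pi(x)}\,Z}{\pi(x)}\,e.
\end{equation}
The oracle is unbiased. Since $(\varphi_j(\zeta)-\zeta)^2\le2(\sigma^2+\zeta^2)=16n\sigma^2\pi(x)$, we have $\E\|g-x\|^2\le24n\sigma^2$. Thus \eqref{eq:oracle} holds with $G^2=50n\sigma^2$, which equals $50$ in the second case. Moreover $\chi=G/(2\mu_j)\le2\sqrt n\le K$.

The guarantee \eqref{eq:price} therefore applies to instance $j$. As $\varphi_j(\zeta)^2\le2\mu_jf_j(x)$, it gives
\begin{equation}
\label{eq:phi}
\E_j\varphi_j(\zeta_t)^2\le100Pn\sigma^2/t,\qquad t\le K,
\end{equation}
where $\E_j$ now denotes expectation on instance $j$. We also use a reference oracle, obtained by replacing $\varphi_j$ with $0$ in \eqref{eq:heads}. No guarantee is assumed for it.

\subsection{The first \texorpdfstring{$n$}{n} queries}

Let $A$ be the event that the first $n$ coins are tails. Until the first head, the queries coincide with those made on $f_0$ with the same seed. Hence $A$ has the same probability under all $J$ oracles and under the reference oracle. By \eqref{eq:coordinate},
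\[
\PP(A^c)\le\sum_{t\le n}\E_0\pi(x_t)\le\frac18+\frac{100P(1+\log n)}{8dn\sigma^2}\le\frac12.
\]

Let $k=\lceil3600P\rceil n\le K$. Let $\mathsf P_j$ be the joint law of the seed and the first $k$ coins and answers on instance $j$, conditioned on $A$. Define $\mathsf Q$ in the same way for the reference oracle. These laws agree on the seed and the first $n$ steps. The conditioning does not change the transition laws of the later steps.

\subsection{Information gained and information needed}

At a query $x$, the coin has the same law under both oracles. Given heads, the answers along $e$ are Gaussian with variance $8n\sigma^2/\pi(x)$, and their means differ by $\varphi_j(\zeta)/\pi(x)$. The Kullback--Leibler divergence of one step is therefore $\varphi_j(\zeta)^2/(16n\sigma^2)$. The chain rule, \eqref{eq:phi} and $\PP(A)\ge1/2$ give
\begin{equation}
\label{eq:KL}
\mathrm{KL}(\mathsf P_j\|\mathsf Q)=\sum_{t=n+1}^k\frac{\E_j[\varphi_j(\zeta_t)^2\mid A]}{16n\sigma^2}\le\frac{25}2P\log\lceil3600P\rceil.
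\end{equation}

The events
\[
B_j=\{|\varphi_j(\zeta_k)|<\sigma/3\}=\bigl\{\tfrac23\,2^{-j}<\zeta_k<\tfrac43\,2^{-j}\bigr\},\qquad1\le j\le J,
\]
are disjoint, so $\mathsf Q(B_j)\le1/J$ for some $j$. On the other hand, Markov's inequality and \eqref{eq:phi} give $\mathsf P_j(B_j^c)\le1800Pn/k\le1/2$. For this $j$, the data-processing inequality yields
\[
\mathrm{KL}(\mathsf P_j\|\mathsf Q)\ge\mathsf P_j(B_j)\log\frac1{\mathsf Q(B_j)}-\log2\ge\frac12\log J-\log2.
\]
Since $\log J=\log\log K+O(1)$, comparison with \eqref{eq:KL} shows that $P\log(3601P)\ge\frac1{30}\log\log K$ for large $K$. Finally, $P\le\log\log K$ implies $\log(3601P)\le2\log\log\log K$ for large $K$. Hence $P\ge c_0\Phi(K)$. \qed

\end{document}
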